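\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{axiom}{Axiom}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\lv}{\underline{v}}
\newcommand{\lw}{\underline{w}}

\title{An Axiomatic Classification of Cursed Equilibria\\ Under Knightian Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We classify all continuous and monotone rules for evaluating actions in finite games that are uncertainty averse and invariant to how types and actions are described. Every such rule is built from worst cases over beliefs that split the opponents' types and actions into independent blocks. If the player maximizes expected utility and has correct marginal beliefs whenever the prior is known, then with a known prior they are $\chi$-cursed in the sense of \citet{ER}. If they also know the frequencies of their opponents' actions under uncertainty, the weight they put on the worst-case prior is at most $\chi$. Adding certainty independence leaves a triangle of concepts, whose vertices are the Bayesian Nash equilibrium, the fully cursed equilibrium, and the cursed Knight-Nash equilibrium of \citet{Preker}.
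\end{abstract}

\noindent\textbf{JEL Classification:}\quad C72, D81, D82, D91

\section{Introduction}\label{sec:intro}

Experimental subjects often neglect what other people's actions reveal about their information \citep{KL}, and many people avoid bets with unknown odds \citep{Ellsberg}. In games, the first pattern is modeled by the \emph{cursed equilibrium} \citep{ER}, and the second by the \emph{Knight-Nash equilibrium} \citep{DR}. \citet{Preker} combines the two in the \emph{cursed Knight-Nash equilibrium} and finds that uncertainty can make cursed players trade more.

Each of these concepts is defined by a formula, and many other formulas are conceivable. \citet{Preker} notes that the cursed equilibrium was introduced without an axiomatic foundation, proposes two different extensions to Knightian uncertainty, and treats partial cursedness only for known priors. This leaves open which concepts there are to choose from, and whether cursedness and uncertainty aversion can be combined at will. We answer both questions for concepts that satisfy an invariance axiom.

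Our primitive is the rule by which a player values an action, given the opponents' strategies, a set of priors over their types, and the true prior. The rule is continuous and monotone in payoffs, and it is defined for all finite sets of types and actions. We impose two axioms. The player is \emph{uncertainty averse}, that is, they weakly like hedging. And the rule is \emph{invariant}: if a payoff depends on each type and each action only through some, possibly random, feature of it, then only the true and the possible joint distributions of these features matter. All concepts named above satisfy both axioms.

Theorem \ref{thm:main} describes all such rules. The player splits the opponents' types and actions into blocks, assigns a prior to each block, and treats the blocks as independent. They may mix over such partitions, with weights that do not depend on the game, and they take worst cases over priors and mixtures. Neither axiom mentions stochastic independence. Further axioms then select particular concepts.

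\begin{enumerate}
\item Suppose that with a known prior, the player maximizes expected utility under some belief, and that this belief is right about the type profile and about the action profile separately. Then, with a known prior, the player is $\chi$-cursed, with the same $\chi\in[0,1]$ in all games (Theorem \ref{thm:bayes}).
\item Suppose in addition that the player knows the true frequencies of the opponents' actions under uncertainty. Then their weight on the worst-case prior is at most $\chi$. With certainty independence, this weight is a constant $\alpha$, and the admissible rules form the triangle $0\le\alpha\le\chi\le1$ (Theorem \ref{thm:triangle}).
\item Suppose further that the value of a bet on types does not depend on which prior is the true one. Then the cursed Knight-Nash equilibrium is the only concept left (Theorem \ref{thm:unique}). Full cursedness and the maxmin criterion are both conclusions here.
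\end{enumerate}

Why should aversion to uncertainty require cursedness? Consider a player who is $\chi$-cursed when the prior is known, and who otherwise values bets by the worst of several subjective beliefs. Their opponent's type consists of two bits $x$ and $z$, and the opponent announces both truthfully. Under every prior, $x$ is a fair coin independent of $z$. The distribution of $z$ is completely unknown, but in truth $z$ is always $0$.

Bets on whether $x$ is announced correctly involve no Knightian uncertainty. By invariance, they are valued as under a known prior, so each of the player's beliefs gives probability $\chi/2$ to a wrong announcement of $x$. The same holds for the fair coin $x+z \bmod 2$. But if $z$ is announced wrongly, so is one of these two coins. Each belief therefore gives probability at most $\chi$ to a wrong announcement of $z$. A player who knows that ``$z=1$'' is never announced can thus put probability at most $\chi$ on $z=1$, however little they know about $z$.

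Section \ref{sec:lit} discusses earlier work. Section \ref{sec:concepts} sets up the model and states the classification. Sections \ref{sec:without} and \ref{sec:with} draw its consequences without and with uncertainty. The latter also determines, for each point of the triangle, whether two players who use that rule trade in the game of \citet{Preker}. Section \ref{sec:conclusion} concludes, and Appendix \ref{app:proofs} contains the proofs.

\section{Literature}\label{sec:lit}

Existing foundations of the cursed equilibrium rest on learning. \citet{ER} justify full cursedness by players who observe past actions but not payoffs. \citet{JK} relate it to analogy-based expectations, and \citet{Miettinen} extends this link to partial cursedness. \citet{CLseq} extend the concept to dynamic games and introduce the \emph{independently cursed equilibrium}, while \citet{CLrat} separate cursed responses from the equilibrium assumption. In these papers, as in the causal models of \citet{Spiegler}, the form of the misperception is part of the model. \citet{EP} axiomatize a decision maker who misperceives correlations, and allow for a very general perceived joint distribution. We are not aware of an earlier derivation of $\chi$-cursed beliefs from invariance, or of a bound on uncertainty aversion in terms of cursedness.

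Invariance axioms have a long history. \citet{Milnor} uses the duplication of states to characterize the maxmin criterion, and the averaging argument in Lemma \ref{lem:mono} is in that spirit. \citet{McConway} shows that opinion pools which commute with coarsening are linear. \citet{BB} characterize the Nash equilibrium under complete information by axioms that include invariance to cloning actions. \citet{CMR} classify belief distortions that commute with conditioning. Our axiom concerns a product space and only allows changes of description that treat each factor separately. This is what leaves room for correlation neglect.

On the side of Knightian uncertainty, we use the uncertainty aversion axiom of \citet{Schmeidler} and, for some statements, the certainty independence of \citet{GS}. The outer form of our representation, and the duality argument that yields it, are those of \citet{CMMM}. Their representation may involve arbitrary beliefs. The content of Theorem \ref{thm:main} is that only specific beliefs occur, and that one representation serves all games. Preferences that take a set of priors as data are studied by \citet{GTV} and \citet{GHTV}, who obtain maxmin behavior over a contraction of that set. The rules in our triangle reduce to such a contraction in single-person decision problems.

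\section{Equilibrium Concepts and Their Classification}\label{sec:concepts}

\subsection{Situations and Rules}

We fix a player (``they'') with $n\ge1$ opponents. For a distribution $\mu$ and a function $u$ on the same finite set, $\mu(u)$ is the expectation. Real numbers are identified with constant functions.

\begin{definition}
A \emph{situation} $s=(\Theta,A,\sigma,P^*,\PP)$ consists of nonempty finite sets $\Theta=\Theta_1\times\dots\times\Theta_n$ and $A=A_1\times\dots\times A_n$ of the opponents' types and actions, strategies $\sigma_j\colon\Theta_j\to\Delta(A_j)$, a compact \emph{ambiguity set} $\PP\subseteq\Delta(\Theta)$, and a \emph{true prior} $P^*\in\PP$. It is \emph{Bayesian} if $\PP=\{P^*\}$. An \emph{act} is a function $u\colon A\times\Theta\to\R$.
\end{definition}

\noindent Types may be correlated, and priors may have different supports. Acts are measured in von Neumann--Morgenstern utility. A prior $P$ induces the joint distribution
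\[
P^\sigma(a,\theta)=P(\theta)\prod_{j=1}^n\sigma_j(a_j\mid\theta_j),
\]
whose marginal on $A$ is the \emph{average strategy} $\bar\sigma(P)$.

\begin{definition}
A \emph{rule} $V$ assigns a number $V_s(u)$ to each situation $s$ and act $u$, such that $V_s(c)=c$ for constants $c$, $V_s(u)\ge V_s(u')$ whenever $u\ge u'$, and, for fixed $\Theta$ and $A$, $V_s(u)$ is jointly continuous in $(u,\sigma,P^*,\PP)$. Ambiguity sets carry the Hausdorff metric.
\end{definition}

\noindent Thus $V_s(u)$ is the certainty equivalent of $u$. It may depend on $P^*$ even if the player does not know $P^*$, since the true prior shapes their experience.

A rule for each player defines an equilibrium concept. Take a finite game with a compact set of priors, each giving positive probability to each type of each player. Conditioning all priors on a player's type yields a situation, and each of the player's actions yields an act. A strategy profile is an \emph{equilibrium} if every type uses only actions of maximal value. Equilibria exist by continuity and Kakutani's theorem. The concepts considered by \citet{Preker} arise from the following rules:
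\begin{align*}
w_s(u)&=P^{*\sigma}(u) &&\text{(Bayesian Nash)},\\
v_s(u)&=(\bar\sigma(P^*)\otimes P^*)(u) &&\text{(fully cursed)},\\
\lw_s(u)&=\min_{P\in\PP}P^\sigma(u) &&\text{(Knight-Nash)},\\
\lv_s(u)&=\min_{P\in\PP}(\bar\sigma(P^*)\otimes P)(u) &&\text{(cursed Knight-Nash)},\\
\lv^{\mathrm{amb}}_s(u)&=\min_{P\in\PP}(\bar\sigma(P)\otimes P)(u) &&\text{(ambiguous cursed Knight-Nash)}.
\end{align*}
The $\chi$-cursed equilibrium of \citet{ER} arises from $(1-\chi)w+\chi v$.

\subsection{Two Axioms}

\begin{axiom}[Uncertainty aversion]\label{ax:ua}
For every situation $s$, $V_s$ is quasiconcave.
\end{axiom}

\noindent We call the $n$ actions and the $n$ types the \emph{variables} of a situation. We index them by $I=\{1,\dots,d\}$, where $d=2n$, and write $A\times\Theta=\prod_{i\in I}X_i$.

A \emph{coding} into a finite product set $Y=\prod_{i\in I}Y_i$ is a family of maps $K_i\colon X_i\to\Delta(Y_i)$. We think of $y_i$ as the payoff-relevant feature of variable $i$. With $K(y\mid x)=\prod_iK_i(y_i\mid x_i)$, a distribution $\mu$ of the variables induces a distribution $\mu K$ on $Y$. A payoff function $u$ on $Y$ induces the act $Ku(x)=\sum_yK(y\mid x)u(y)$. The \emph{reduced form} of $(s,K)$ is the pair
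\[
\bigl(P^{*\sigma}K,\ \{P^\sigma K\colon P\in\PP\}\bigr).
\]

\begin{axiom}[Invariance]\label{ax:inv}
If $(s,K)$ and $(s',K')$ have the same reduced form on the same product set $Y$, then $V_s(Ku)=V_{s'}(K'u)$ for all $u\colon Y\to\R$.
\end{axiom}

\noindent Invariance says that it does not matter whether actions are renamed or duplicated, whether a mixed action is listed as a pure one, or whether types carry payoff-irrelevant detail. Nor does it matter whether a lottery with known odds is made part of a type or averaged into the payoffs. The axiom does not permit moving information from one variable to another, so the player may well treat an opponent's action differently from the type that caused it.

A rule satisfies \emph{certainty independence} if $V_s(c+\tau u)=c+\tau V_s(u)$ for all $s$, $u$, $c\in\R$, and $\tau>0$. We assume this only where we say so.

\subsection{How Invariance Leads Players To Think in Blocks}

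For $r\ge0$, a \emph{labeled partition} $\beta=(\pi,\ell)$ consists of a partition $\pi$ of $I$ and a map $\ell\colon\pi\to\{0,\dots,r\}$. Let $L_r$ be the finite set of labeled partitions. For a tuple $Q=(Q_0,\dots,Q_r)$ of distributions on a product set $\prod_{i\in I}Y_i$, put
\[
Q^\beta=\bigotimes_{C\in\pi}\operatorname{marg}_C Q_{\ell(C)} .
\]
Under $Q^\beta$, each block $C$ is distributed as under $Q_{\ell(C)}$, and the blocks are independent.

\begin{definition}
A \emph{scheme} is a number $r\ge0$ together with a distribution $\lambda\in\Delta(L_r)$. It defines the rule
\[
V^\lambda_s(u)=\min_{P_1,\dots,P_r\in\PP}\ \sum_{\beta\in L_r}\lambda_\beta\,\bigl(P^{*\sigma},P_1^\sigma,\dots,P_r^\sigma\bigr)^\beta(u).
\]
The set of all schemes is denoted by $\Lambda$.
\end{definition}

\noindent Label $0$ stands for the true prior, and every other label for a prior that is chosen adversely. Each of the five rules above comes from a single labeled partition. One block with label $0$ or $1$ gives $w$ or $\lw$. An action block and a type block with labels $(0,0)$, $(0,1)$, or $(1,1)$ give $v$, $\lv$, or $\lv^{\mathrm{amb}}$. Our main result is that schemes generate all rules that satisfy the two axioms.

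\begin{theorem}\label{thm:main}
A rule $V$ satisfies Axioms \ref{ax:ua} and \ref{ax:inv} if and only if there is a function $G\colon\R\times\Lambda\to(-\infty,\infty]$, nondecreasing in its first argument, such that
\begin{equation}\label{eq:rep}
V_s(u)=\inf_{\lambda\in\Lambda}G\bigl(V^\lambda_s(u),\lambda\bigr)\qquad\text{for all $s$ and $u$.}
\end{equation}
It also satisfies certainty independence if and only if $V=\inf_{\lambda\in\Lambda_0}V^\lambda$ for some nonempty $\Lambda_0\subseteq\Lambda$.
\end{theorem}

\noindent Neither $G$ nor $\Lambda_0$ depends on the situation. Two consequences are immediate. First, enlarging the ambiguity set never raises the value of an act. Second, in a Bayesian situation, an act that depends on a single variable is valued at its true expectation. The axioms thus exclude probability weighting and unfounded pessimism about any one variable. With a known prior, all mistakes concern the dependence between variables.

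The proof starts from a simple observation. If a feature of one variable is, under every prior, a fair coin that is independent of the features of the other variables, then invariance allows us to replace it by a fresh coin. This produces many acts that the player is indifferent to buying or selling at any scale. By uncertainty aversion, such acts can be added to any other act without changing its value. The main step, Lemma \ref{lem:moments}, shows that these acts are so numerous that only the expectations $Q^\beta(u)$ can matter.

\section{The Classification Without Uncertainty}\label{sec:without}

The next two axioms concern Bayesian situations only.

\begin{axiom}[Expected utility under risk]\label{ax:eu}
If $s$ is Bayesian, then $V_s(u)=\mu_s(u)$ for some belief $\mu_s\in\Delta(A\times\Theta)$ and all $u$.
\end{axiom}

\begin{axiom}[Correct marginals under risk]\label{ax:marg}
If $s$ is Bayesian and $u$ depends only on $a$ or only on $\theta$, then $V_s(u)=P^{*\sigma}(u)$.
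\end{axiom}

\noindent By themselves, these axioms allow any coupling of $\bar\sigma(P^*)$ and $P^*$ that varies continuously with the situation. Invariance leaves one parameter.

\begin{theorem}\label{thm:bayes}
A rule satisfies Axioms \ref{ax:inv} and \ref{ax:eu} on Bayesian situations if and only if there is a distribution $\rho$ over the partitions of $I$ such that, in every Bayesian situation, $V_s$ is the expectation under
\begin{equation}\label{eq:bayes}
\mu_s=\sum_\pi\rho(\pi)\bigotimes_{C\in\pi}\operatorname{marg}_CP^{*\sigma}.
\end{equation}
The distribution $\rho$ is unique. The rule also satisfies Axiom \ref{ax:marg} if and only if there is $\chi\in[0,1]$ with $V_s=(1-\chi)w_s+\chi v_s$ for all Bayesian $s$. In two-player games ($n=1$), Axiom \ref{ax:marg} follows from the other two.
\end{theorem}

\noindent The convex combination of \citet{ER} is therefore the only way to interpolate between rational and fully cursed beliefs that respects these axioms. With several opponents, dropping Axiom \ref{ax:marg} admits further concepts. The independently cursed equilibrium of \citet{CLseq}, for instance, puts all types in one block and each action in a block of its own.

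\section{The Classification With Uncertainty}\label{sec:with}

\subsection{How Correct Frequencies Tie Uncertainty Aversion to Cursedness}

The learning story in \citet{Preker} has players observe how often each action profile is played, while they remain uncertain about the distribution of types. The first half of this story is the following axiom.

\begin{axiom}[Correct frequencies]\label{ax:freq}
In every situation, if $u$ depends only on $a$, then $V_s(u)=P^{*\sigma}(u)$.
\end{axiom}

\noindent For $0\le\alpha\le\chi\le1$, define
\begin{equation}\label{eq:triangle}
V^{\chi,\alpha}=(1-\chi)\,w+(\chi-\alpha)\,v+\alpha\,\lv .
\end{equation}
In Bayesian situations, this rule is $\chi$-cursed. For a bet $u$ on types alone, it equals $(1-\alpha)P^*(u)+\alpha\min_{P\in\PP}P(u)$, so $\alpha$ measures uncertainty aversion.

\begin{theorem}\label{thm:triangle}
A rule $V$ satisfies Axioms \ref{ax:ua}--\ref{ax:freq} if and only if there are $\chi\in[0,1]$ and $H\colon\R\times[0,\chi]\to(-\infty,\infty]$, nondecreasing in its first argument, such that
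\begin{equation}\label{eq:rep2}
V_s(u)=\inf_{\alpha\in[0,\chi]}H\bigl(V_s^{\chi,\alpha}(u),\alpha\bigr)\qquad\text{for all $s$ and $u$.}
\end{equation}
In this case, $V^{\chi,\chi}\le V\le V^{\chi,0}$. The rule also satisfies certainty independence if and only if $V=V^{\chi,\alpha}$ for some $0\le\alpha\le\chi\le1$, and this pair is unique.
\end{theorem}

\noindent The vertices $(\chi,\alpha)=(0,0)$, $(1,0)$, and $(1,1)$ are the Bayesian Nash, the fully cursed, and the cursed Knight-Nash rule. Even without certainty independence, the ambiguity set enters only through $\lv$. In particular, the seemingly natural way of defining partial cursedness under uncertainty, which takes the worst case of $(1-\chi)P^\sigma+\chi\,\bar\sigma(P^*)\otimes P$, is excluded for $\chi<1$. It gets the frequencies wrong.

\begin{corollary}\label{cor:bound}
Let $V$ satisfy Axioms \ref{ax:ua}, \ref{ax:inv}, and \ref{ax:freq}, and let it be $\chi$-cursed in Bayesian situations. Then every act $u$ that depends only on $\theta$ satisfies
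\[
0\le P^*(u)-V_s(u)\le\chi\Bigl(P^*(u)-\min_{P\in\PP}P(u)\Bigr),
\]
and the upper bound is attained by $V^{\chi,\chi}$. If $\chi=0$, then $V=w$ in all situations.
\end{corollary}

\noindent The last statement is an impossibility result. An invariant and uncertainty averse extension of the Bayesian Nash rule either misjudges the frequencies of actions or ignores the ambiguity set.

The inequality can also be tested across tasks. An Ellsberg urn is an opponent with a single action. Suppose that a bet pays $1$ on red and $0$ on black, that any composition of the urn is possible, and that the true one is even. A player who satisfies the axioms and values this bet at $b$ must have $\chi\ge1-2b$ in games with a \emph{known} prior.

\subsection{When Players Know Only the Ambiguity Set}

For $\alpha<1$, the rule $V^{\chi,\alpha}$ describes a player who has some confidence in a correct estimate of $P^*$. The second half of the learning story is that the player has no such estimate.

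\begin{axiom}[Ignorance]\label{ax:ign}
If $u$ depends only on $\theta$, then $V_s(u)$ does not change when another element of $\PP$ is made the true prior.
\end{axiom}

\begin{theorem}\label{thm:unique}
\begin{enumerate}
\item[(a)] The cursed Knight-Nash rule $\lv$ is the only rule that satisfies Axioms \ref{ax:ua}--\ref{ax:ign}.
\item[(b)] The Knight-Nash rule $\lw$ is the only rule that satisfies Axioms \ref{ax:ua}, \ref{ax:inv}, and \ref{ax:ign} and equals $w$ in Bayesian situations.
\item[(c)] The ambiguous cursed rule $\lv^{\mathrm{amb}}$ is the pointwise largest rule that satisfies Axioms \ref{ax:ua} and \ref{ax:inv}, equals $v$ in Bayesian situations, and values every act independently of which element of $\PP$ is true.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:indep}
For $n\ge2$, no axiom can be dropped from (a). Without Axiom \ref{ax:ua}, one may replace the minimum in $\lv$ by a maximum. Without Axiom \ref{ax:eu}, \ref{ax:freq}, or \ref{ax:ign}, one may take $\min\{w,\lv\}$, $\lw$, or $w$, respectively. Without Axiom \ref{ax:marg}, one may put all actions in one block with label $0$ and each type in its own block with label $1$.

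Finally, consider Axiom \ref{ax:inv}. For $P\in\PP$, let $R$ be the pointwise minimum of $P$ and $P^*$, let $\varepsilon=1-R(\Theta)$, and put
\[
\mu_P=R^\sigma+\varepsilon^{-1}\,\bar\sigma(P^*-R)\otimes(P-R),
\]
where the notation is extended linearly and the second term is zero if $\varepsilon=0$. The marginals of $\mu_P$ are $\bar\sigma(P^*)$ and $P$. Hence the rule $\min_{P\in\PP}\mu_P(u)$ satisfies the other five axioms, and it equals $w$ in Bayesian situations. Invariance is therefore also essential for Corollary \ref{cor:bound}. This rule escapes the bound because $\varepsilon$ depends on how much payoff-irrelevant detail the types contain.
\end{remark}

\subsection{The Trading Game With Partial Cursedness}

In the game of \citet{Preker}, two players have independent types that are in truth uniform on $[0,1]$. Types are exchanged if both players offer to trade. Whoever then holds the higher type gets $1$, and the other gets $0$. The ambiguity set consists of all continuous distribution functions between $F_l$ and $F_h$. These are continuous, strictly increasing maps of $[0,1]$ onto itself with $F_l(\theta)\le\theta\le F_h(\theta)$. We do not require the band to be symmetric. Formula \eqref{eq:triangle} makes sense for these type spaces, and we apply it as it stands. An equilibrium is \emph{non-trivial} if some player offers to trade with positive true probability.

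\begin{proposition}\label{prop:trade}
Let both players use $V^{\chi,\alpha}$, where $0\le\alpha\le\chi\le1$. A non-trivial equilibrium exists if and only if $\chi>\frac12$. In this case, there is exactly one symmetric non-trivial equilibrium, up to the action of the cut-off type. Players offer to trade below the unique $c\in(0,1)$ with
\begin{equation}\label{eq:cutoff}
(\chi-\alpha)c+\alpha\Phi(c)=\chi-\tfrac12,\qquad
\Phi(c)=F_l(c)+\bigl(1-\tfrac1{2c}\bigr)^+\bigl(F_h(c)-F_l(c)\bigr).
\end{equation}
Moreover, $c\ge1-\frac1{2\chi}$, and $c>\frac12$ if and only if $\chi+\alpha\bigl(1-2F_l(\tfrac12)\bigr)>1$.
\end{proposition}

\noindent \citet{Preker} solves the edge $\alpha=0$, where $c=1-\frac1{2\chi}$, and, for symmetric bands, the vertex $\chi=\alpha=1$. Proposition \ref{prop:trade} shows that within the triangle, uncertainty does not affect whether trade is possible, and it never lowers the symmetric cut-off. The last condition says exactly when players appear ``overcursed'', that is, when they trade more than fully cursed players with a known prior. This does not require them to be fully cursed.

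\section{Conclusion}\label{sec:conclusion}

Uncertainty aversion and invariance confine a player to beliefs that split the opponents' types and actions into independent blocks. Within this class, axioms on marginal beliefs and on behavior under risk single out the $\chi$-cursed and the cursed Knight-Nash equilibrium. They also show that for players who know the frequencies of their opponents' actions, cursedness and uncertainty aversion cannot be chosen separately.

Our axioms are imposed on all finite situations with a given number of opponents. Narrower domains, such as independent types with several opponents, may admit more rules, and we have not considered dynamic games. On the empirical side, one could elicit Ellsberg bets and cursedness from the same subjects and check the inequality of Corollary \ref{cor:bound}.

\appendix

\section{Proofs}\label{app:proofs}

Since a coding treats each variable separately,
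\begin{equation}\label{eq:commute}
(Q_0K,\dots,Q_rK)^\beta=(Q_0,\dots,Q_r)^\beta K
\end{equation}
for every labeled partition $\beta$. We need four lemmas for the representation \eqref{eq:rep}.

Call a function $f\colon\R^X\to\R$, with $X$ finite, \emph{regular} if it is continuous, nondecreasing, and quasiconcave, and if $f(c)=c$ for constants. Say that $\mu\in\Delta(X)$ \emph{supports} $f$ if $u\mapsto\mu(u)$ is bounded below on $\{f\ge c\}$ for some $c\in\R$.

\begin{lemma}\label{lem:sep}
Let $f$ be regular. If $f(u)<c$, there is $\mu\in\Delta(X)$ with $\mu(u)<\inf\{\mu(u')\colon f(u')\ge c\}$. Consequently, if $\mu(u)\ge\mu(u')$ for all $\mu$ that support $f$, then $f(u)\ge f(u')$.
\end{lemma}

\begin{proof}
The set $\{f\ge c\}$ is nonempty, closed, and convex, so a nonzero linear functional strictly separates it from $u$. The set is stable under adding nonnegative vectors, so the functional is nonnegative and can be normalized. For the second claim, suppose $f(u)<f(u')$ and take $c=f(u')$.
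\end{proof}

\noindent Fix $r\ge0$. Let $\Omega_m=\{0,\dots,r\}\times\{1,\dots,m\}$, and call $\{l\}\times\{1,\dots,m\}$ its \emph{layer} $l$. Let $D_l\in\Delta(\Omega_m^d)$ be the distribution of $(\omega,\dots,\omega)$ for $\omega$ uniform on layer $l$, and let $D=(D_0,\dots,D_r)$. For a tuple $g=(g_1,\dots,g_d)$ of real functions on $\Omega_m$, let $\otimes g$ be the function $(\omega_1,\dots,\omega_d)\mapsto\prod_ig_i(\omega_i)$. The \emph{moments} of $g$ are
\[
M_{C,l}(g)=\frac1m\sum_{\omega\text{ in layer }l}\ \prod_{i\in C}g_i(\omega),\qquad\emptyset\ne C\subseteq I,\quad 0\le l\le r,
\]
and $M(g)$ is the vector of all moments. For $\beta=(\pi,\ell)$,
\begin{equation}\label{eq:Dbeta}
D^\beta(\otimes g)=\prod_{C\in\pi}M_{C,\ell(C)}(g).
\end{equation}

\begin{lemma}\label{lem:moments}
Let $m\ge(d+1)3^d$ and $\mu\in\Delta(\Omega_m^d)$. Suppose that $\mu(\otimes g)=0$ whenever there is $i\in I$ with $M_{C,l}(g)=0$ for all $l$ and all $C\ni i$. Then $\mu$ is a linear combination of the distributions $D^\beta$, $\beta\in L_r$.
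\end{lemma}

\begin{proof}
Write $T(g)=\mu(\otimes g)$. This is linear in each $g_i$. If $g$ and $g'$ differ only in entry $i$ and $M(g)=M(g')$, then the hypothesis applies to the tuple with entry $g_i-g_i'$. Hence:
\begin{equation}\label{eq:move}
\text{changing one entry of $g$ without changing $M(g)$ does not change $T(g)$.}
\end{equation}

\emph{Step 1: Tuples with prescribed moments.} A \emph{region} $Z\subseteq\Omega_m$ is a disjoint union of \emph{cells} $Z_{C,l}$, one for each pair $(C,l)$. The cell $Z_{C,l}$ lies in layer $l$ and is identified with the set of the $2^{|C|-1}$ sign vectors $e\in\{-1,1\}^C$ with $\prod_{i\in C}e_i=1$. A region has fewer than $3^d$ points in each layer, so we can fix $d+1$ disjoint regions.

Suppose that on the cell $Z_{C,l}$, a tuple has the form
\begin{equation}\label{eq:form}
g_i(e)=\kappa_ie_i\ \text{ for } i\in C,\qquad g_i(e)=0\ \text{ for } i\notin C,
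\end{equation}
with real coefficients $\kappa_i$. Then this cell contributes $2^{|C|-1}m^{-1}\prod_{i\in C}\kappa_i$ to $M_{C,l}(g)$, and it contributes nothing to any $M_{B,l}(g)$ with $B\ne C$. Indeed, if $B\not\subseteq C$, one factor vanishes. If $\emptyset\ne B\subsetneq C$, flipping one sign in $B$ and one in $C\setminus B$ permutes the cell and negates $\prod_{i\in B}e_i$.

For an arbitrary real vector $x=(x_{C,l})$, let $h^Z(x)$ be the tuple that vanishes outside $Z$ and has the form \eqref{eq:form} on each cell $Z_{C,l}$, with
\[
\kappa_{\min C}=m\,2^{1-|C|}x_{C,l},\qquad \kappa_i=1\ \text{ for } i\in C\setminus\{\min C\}.
\]
Then $M(h^Z(x))=x$, and $\Psi_Z(x):=T(h^Z(x))$ is a polynomial in $x$.

\emph{Step 2: If all entries of $g$ vanish on $Z$, then $T(g)=\Psi_Z(M(g))$.} Let $x=M(g)$. We turn $g$ into $h^Z(x)$ by moves of the kind \eqref{eq:move}, in two rounds. The form \eqref{eq:form} holds on all cells throughout, initially with zero coefficients.

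In the first round, for $i=1,\dots,d$ in turn, set $\kappa_i=1$ on all cells $Z_{C,l}$ with $i\in C$ and $i\ne\min C$. The coefficient $\kappa_{\min C}$ of each cell is still zero, so no moment changes.

In the second round, for $i=1,\dots,d$ in turn, replace entry $i$ by $h^Z_i(x)$. This sets entry $i$ to zero outside $Z$, and it gives $\kappa_i$ its final value on the cells with $\min C=i$. Consider the effect on $M_{B,l}$. If $\min B>i$, entry $i$ does not occur in this moment. If $\min B<i$, the contribution from outside $Z$ is already zero, and that of $Z_{B,l}$ does not change. If $\min B=i$, the contribution from outside $Z$ changes from $x_{B,l}$ to $0$, while that of $Z_{B,l}$ changes from $0$ to $x_{B,l}$. Again no moment changes, and so $T(g)=T(h^Z(x))$.

\emph{Step 3: The polynomial.} Let $Z\ne Z'$ be two of the fixed regions. As $h^{Z'}(x)$ vanishes on $Z$, Step 2 gives $\Psi_{Z'}=\Psi_Z$. Call this common polynomial $\Psi$. Multiplying entry $i$ of $h^{Z'}(x)$ by $\tau_i\in\R$, for each $i$, multiplies $T$ by $\prod_{i\in I}\tau_i$ and the moment $M_{C,l}$ by $\prod_{i\in C}\tau_i$. By Step 2,
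\[
\Psi\Bigl(\bigl(x_{C,l}\textstyle\prod_{i\in C}\tau_i\bigr)_{C,l}\Bigr)=\Psi(x)\prod_{i\in I}\tau_i\qquad\text{for all $x$ and $\tau$.}
\]
Hence, in each monomial of $\Psi$, every $i\in I$ belongs to exactly one of the sets $C$ that occur, counted with multiplicity. That is,
\[
\Psi(x)=\sum_{\beta=(\pi,\ell)\in L_r}\gamma_\beta\prod_{C\in\pi}x_{C,\ell(C)}
\]
for some real numbers $\gamma_\beta$. By \eqref{eq:Dbeta}, $\mu(\otimes g)=\sum_\beta\gamma_\beta D^\beta(\otimes g)$ whenever $g$ vanishes on one of the regions. Now let each $g_i$ be the indicator of a point $\omega_i$. These $d$ points miss one of the $d+1$ regions. So $\mu$ and $\sum_\beta\gamma_\beta D^\beta$ agree at every $(\omega_1,\dots,\omega_d)$.
\end{proof}

\noindent For the next two lemmas, let $V$ satisfy Axioms \ref{ax:ua} and \ref{ax:inv}. Let $Y=\prod_{i\in I}Y_i$ be finite, $\QQ\subseteq\Delta(Y)$ compact, and $Q_0\in\QQ$. Then $(Q_0,\QQ)$ is a reduced form: take $\Theta_j=A_j=Y$, let all opponents have the same type and announce it, and let $K_i$ be the projection from $Y$ to $Y_i$. By Axiom \ref{ax:inv}, we may define
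\[
W(u\mid Q_0,\QQ)=V_s(Ku)
\]
using any $(s,K)$ with this reduced form. The construction just given shows that $W$ is jointly continuous, and regular in $u$. The identity coding recovers $V$ from $W$. Since codings can be composed,
\begin{equation}\label{eq:Winv}
W(Ku\mid Q_0,\QQ)=W(u\mid Q_0K,\QQ K)
\end{equation}
for every coding $K$ of $Y$.

\begin{lemma}\label{lem:J}
For each $r\ge0$, there is a regular function $J_r\colon\R^{L_r}\to\R$ such that
\begin{equation}\label{eq:J}
W\bigl(u\mid Q_0,\{Q_0,\dots,Q_r\}\bigr)=J_r\bigl((Q^\beta(u))_{\beta\in L_r}\bigr)
\end{equation}
for all $Y$, all $u\colon Y\to\R$, and all $Q=(Q_0,\dots,Q_r)\in\Delta(Y)^{r+1}$, with repetitions allowed.
\end{lemma}

\begin{proof}
Put $W_m(u)=W(u\mid D_0,\{D_0,\dots,D_r\})$ for $u\colon\Omega_m^d\to\R$, where $m\ge(d+1)3^d$.

\emph{Step 1: Every $\mu$ that supports $W_m$ is a linear combination of the $D^\beta$.} We verify the hypothesis of Lemma \ref{lem:moments}. Let $M_{C,l}(g)=0$ for all $l$ and all $C\ni i$. By scaling, assume $|g_j|\le1$ for all $j$. Let $K_j$ turn $\omega$ into a random sign with mean $g_j(\omega)$. Let $K'$ be the same coding, except that $K_i'$ is a fair coin. A distribution on $\{-1,1\}^d$ is determined by the expectations of the products $\prod_{j\in C}y_j$. Under $D_lK$, these equal $M_{C,l}(g)$. Under $D_lK'$, they equal $M_{C,l}(g)$ if $i\notin C$, and $0$ if $i\in C$. Thus $D_lK=D_lK'$ for all $l$. Applying \eqref{eq:Winv} to $u(y)=c+\tau\prod_jy_j$ yields
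\[
W_m\bigl(c+\tau(\otimes g)\bigr)=W_m(Ku)=W_m(K'u)=W_m(c)=c
\]
for all $c,\tau\in\R$. As $\mu$ is bounded below on some set $\{W_m\ge c\}$, we get $\mu(\otimes g)=0$.

\emph{Step 2: The coefficients are almost nonnegative.} For $\beta=(\pi,\ell)$, let $E_\beta$ be the set of $(\omega_1,\dots,\omega_d)$ such that $\omega_i=\omega_j$ exactly if $i$ and $j$ lie in the same block of $\pi$, and $\omega_i$ lies in layer $\ell(C)$ for $i\in C\in\pi$. These sets partition $\Omega_m^d$, and $D^\beta(E_\beta)\ge1-d^2/m$. So the stochastic matrix $N_m=(D^\beta(E_{\beta'}))_{\beta,\beta'}$, whose size does not depend on $m$, converges to the identity. Choose $m_0\ge(d+1)3^d$ such that $N_m$ is invertible for all $m\ge m_0$. For these $m$, the $D^\beta$ are linearly independent. If $\mu=\sum_\beta\gamma_\beta D^\beta$ is a probability distribution, then $\nu=\gamma N_m=(\mu(E_\beta))_\beta$ is a probability vector. Therefore $\|\gamma-\nu\|_1\le\varepsilon_m$, where $\varepsilon_m\to0$ does not depend on $\mu$.

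\emph{Step 3: Definition of $J_r$.} For $m\ge m_0$, the linear map $u\mapsto(D^\beta(u))_\beta$ is onto $\R^{L_r}$. By Step 1 and Lemma \ref{lem:sep}, $W_m(u)$ depends only on the image of $u$. So $W_m(u)=J^m((D^\beta(u))_\beta)$ for a unique function $J^m$. Composing with a linear right inverse shows that $J^m$ is continuous and quasiconcave, and clearly $J^m(c)=c$. If $m$ divides $m'$, take a layer-preserving map $\Omega_{m'}\to\Omega_m$ with fibers of equal size and apply it to each variable. This coding carries each $D_l$ on $\Omega_{m'}^d$ to $D_l$ on $\Omega_m^d$, so $J^{m'}=J^m$ by \eqref{eq:commute} and \eqref{eq:Winv}. Any two numbers have a common multiple, so $J^m=:J_r$ is the same for all $m\ge m_0$.

To see that $J_r$ is nondecreasing, let $z\ge z'$ in $\R^{L_r}$, and let $u,u'$ be functions on $\Omega_m^d$ with these images. Put $\delta_m=\varepsilon_m\|z-z'\|_\infty$. By Steps 1 and 2, every $\mu$ that supports $W_m$ satisfies $\mu(u-u')=\gamma\cdot(z-z')\ge-\delta_m$. Lemma \ref{lem:sep} gives $J_r(z+\delta_m)\ge J_r(z')$. Now let $m\to\infty$.

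\emph{Step 4: General distributions.} Suppose that $Q_0,\dots,Q_r$ have rational entries, and let $m\ge m_0$ be a common denominator. There is a map $\Omega_m\to Y$ that carries the uniform distribution on layer $l$ to $Q_l$, for each $l$. Its $d$ components form a coding $K$ of $\Omega_m^d$ with $D_lK=Q_l$. By \eqref{eq:Winv}, the left side of \eqref{eq:J} equals $W_m(Ku)$. By Step 3 and \eqref{eq:commute}, so does the right side. Both sides are continuous in $Q$, which proves \eqref{eq:J} in general.
\end{proof}

\begin{lemma}\label{lem:mono}
$W(u\mid Q_0,\QQ)$ is the infimum of $W(u\mid Q_0,\QQ')$ over all finite sets $\QQ'$ with $Q_0\in\QQ'\subseteq\QQ$.
\end{lemma}

\begin{proof}
We first show that adding one distribution $R$ to a finite set $\QQ'\ni Q_0$ does not raise the value. For large $r$, choose $Q_1,\dots,Q_r\in\QQ'$ such that each element of $\QQ'$ occurs at least twice. Let $z=(Q^\beta(u))_\beta$, and let $z^k$ be the corresponding vector after $Q_k$ has been replaced by $R$, for $k=1,\dots,r$. By \eqref{eq:J}, $J_r(z^k)=W(u\mid Q_0,\QQ'\cup\{R\})$ for each $k$. Each $\beta$ uses at most $d$ labels, so $z^k_\beta\ne z_\beta$ for at most $d$ values of $k$. Hence $\frac1r\sum_kz^k\le z+\eta_r$ with $\eta_r=2d\|u\|_\infty/r$. As $J_r$ is quasiconcave and nondecreasing,
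\[
W(u\mid Q_0,\QQ'\cup\{R\})\le J_r\Bigl(\frac1r\sum_{k=1}^rz^k\Bigr)\le J_r(z+\eta_r)=W(u+\eta_r\mid Q_0,\QQ').
\]
Letting $r\to\infty$ proves the claim. Every finite $\QQ'\subseteq\QQ$ is the first term of an increasing sequence of finite subsets that converges to $\QQ$ in the Hausdorff metric. Along it, the values decrease weakly to $W(u\mid Q_0,\QQ)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of the first statement of Theorem \ref{thm:main}]
Each $V^\lambda$ is concave in $u$, and it is invariant by \eqref{eq:commute}. Nondecreasing transformations and infima preserve quasiconcavity and invariance, so \eqref{eq:rep} implies both axioms.

Conversely, let $V$ satisfy them. For $\lambda\in\Delta(L_r)$, define
\[
G(t,\lambda)=\sup\{J_r(z)\colon\lambda\cdot z\le t\}.
\]
This is nondecreasing in $t$, and $J_r(z)\le G(\lambda\cdot z,\lambda)$. If $c>J_r(z)$, Lemma \ref{lem:sep} provides $\lambda\in\Delta(L_r)$ such that $\lambda\cdot z'\le\lambda\cdot z$ implies $J_r(z')<c$, so that $G(\lambda\cdot z,\lambda)\le c$. Hence $J_r(z)=\inf_{\lambda\in\Delta(L_r)}G(\lambda\cdot z,\lambda)$. By Lemmas \ref{lem:J} and \ref{lem:mono},
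\[
V_s(u)=\inf_{r\ge0}\ \inf_{\lambda\in\Delta(L_r)}\ \inf_{P_1,\dots,P_r\in\PP}G\Bigl(\sum_\beta\lambda_\beta\bigl(P^{*\sigma},P_1^\sigma,\dots,P_r^\sigma\bigr)^\beta(u),\lambda\Bigr).
\]
The first argument of $G$ attains its minimum $V_s^\lambda(u)$ on the compact set $\PP^r$. This gives \eqref{eq:rep}.
\end{proof}

\noindent Given a representation \eqref{eq:rep}, call $\lambda$ \emph{active} if $G(t,\lambda)<\infty$ for some $t$. Active schemes exist, and the others can be omitted from the infimum.

\begin{lemma}\label{lem:active}
Let the rule $V$ satisfy \eqref{eq:rep}.
\begin{enumerate}
\item[(a)] $V_s(u)\ge\inf\{V^\lambda_s(u)\colon\lambda\text{ active}\}$ for all $s$ and $u$.
\item[(b)] If $s$ and $u$ satisfy $V_s(c+\tau u)=c+\tau V_s(u)$ for all $c\in\R$ and $\tau>0$, then $V_s^\lambda(u)\ge V_s(u)$ for every active $\lambda$.
\item[(c)] Under Axiom \ref{ax:eu}, $V_s^\lambda=V_s$ for every active $\lambda$ and every Bayesian $s$.
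\end{enumerate}
\end{lemma}

\begin{proof}
Applying \eqref{eq:rep} to constants gives $\inf_\lambda G(t,\lambda)=t$, which implies (a). For (b), choose $t$ and $c$ with $G(t,\lambda)<c$. The act $c+\tau(u-V_s(u))$ has value $c$ under $V_s$. By \eqref{eq:rep}, its value under $V_s^\lambda$ exceeds $t$. So $c+\tau(V^\lambda_s(u)-V_s(u))>t$ for all $\tau>0$, which proves (b). In (c), both $V_s$ and $V_s^\lambda$ are linear, and we apply (b) to $u$ and $-u$.
\end{proof}

\begin{proof}[Proof of the second statement of Theorem \ref{thm:main}]
An infimum of rules $V^\lambda$ satisfies certainty independence. Conversely, let $\Lambda_0$ be the set of active schemes and use Lemma \ref{lem:active}(a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
The beliefs \eqref{eq:bayes} satisfy invariance by \eqref{eq:commute}. Conversely, extend the given rule from Bayesian situations to all situations by replacing $\PP$ with $\{P^*\}$. The extension satisfies Axioms \ref{ax:ua}--\ref{ax:eu}. By Theorem \ref{thm:main} and Lemma \ref{lem:active}(c), \eqref{eq:bayes} holds, with $\rho$ the distribution of $\pi$ under any active scheme.

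Consider the Bayesian situation in which all opponents have the same type, uniform on $\{1,\dots,m\}$, and announce it. The products in \eqref{eq:bayes} are then the distributions $D^\beta$ for $r=0$. They are linearly independent for large $m$, by Step 2 in the proof of Lemma \ref{lem:J}. So $\rho$ is unique. In the same situation, Axiom \ref{ax:marg} requires that with $\mu_s$-probability one, all actions coincide and all types coincide. Thus $\rho$ gives no weight to a partition that separates two actions or two types. Only the one-block partition and the partition into actions and types remain, and these give $w$ and $v$. Conversely, $w$ and $v$ have correct marginals. If $n=1$, there are no other partitions.
\end{proof}

\noindent In the next proofs, $s^\circ$ is the situation with $\Theta_j=A_j=\{0,1\}$ in which opponents announce their types, $P^*$ is the point mass on $(0,\dots,0)$, and $\PP$ consists of $P^*$ and the point mass $P^\circ$ on $(1,\dots,1)$. For $x\ge y$, let $u_{x,y}$ pay $x$ if $\theta_1=0$ and $y$ otherwise. In $s^\circ$, this act has value $x$ under $w$ and $v$, and value $y$ under $\lw$ and $\lv$.

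\begin{proof}[Proof of Theorem \ref{thm:triangle}]
Suppose \eqref{eq:rep2} holds. Axioms \ref{ax:ua} and \ref{ax:inv} follow as in Theorem \ref{thm:main}. Constant acts give $\inf_\alpha H(t,\alpha)=t$. Since $\lv\le v$, the value $V^{\chi,\alpha}_s(u)$ is nonincreasing in $\alpha$. Hence $V^{\chi,\chi}\le V\le V^{\chi,0}$. The two bounds coincide in Bayesian situations and on acts that depend only on $a$. This yields Axioms \ref{ax:eu}--\ref{ax:freq}.

Conversely, let $V$ satisfy Axioms \ref{ax:ua}--\ref{ax:freq}, take $\chi$ from Theorem \ref{thm:bayes}, and let $\lambda$ be active in \eqref{eq:rep}. By Lemma \ref{lem:active}(c) and the uniqueness of $\rho$, $\lambda$ puts weight $1-\chi$ on the one-block partition and weight $\chi$ on the partition into actions and types. In $s^\circ$, let $u$ be the indicator of $a_1=0$. Axiom \ref{ax:freq} and Lemma \ref{lem:active}(b) give $V^\lambda_{s^\circ}(u)\ge1$. Choosing $P_1=\dots=P_r=P^\circ$ shows that $V^\lambda_{s^\circ}(u)$ is at most the $\lambda$-probability that the block containing $a_1$ has label $0$. So this block has label $0$ with probability one.

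Let $\alpha(\lambda)\in[0,\chi]$ be the weight of the two-block labeled partitions whose type block has a nonzero label. Each nonzero label can be minimized separately, so $V^\lambda=V^{\chi,\alpha(\lambda)}$. Now \eqref{eq:rep2} holds with
\[
H(t,\alpha)=\inf\{G(t,\lambda)\colon\lambda\text{ active},\ \alpha(\lambda)=\alpha\},\qquad\inf\emptyset=\infty.
\]
Under certainty independence, $V$ is the infimum of the active $V^\lambda$. This is $V^{\chi,\alpha}$, with $\alpha$ the supremum of $\alpha(\lambda)$ over active schemes. Conversely, each $V^{\chi,\alpha}$ satisfies certainty independence. Theorem \ref{thm:bayes} identifies $\chi$, and $V^{\chi,\alpha}_{s^\circ}(u_{1,0})=1-\alpha$ identifies $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bound}]
The rule satisfies Axioms \ref{ax:ua}--\ref{ax:freq}, so $V^{\chi,\chi}\le V\le V^{\chi,0}$. For acts that depend only on $\theta$, this is the stated inequality. For $\chi=0$, both bounds equal $w$.
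\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
The three rules have the stated properties by their definitions and Theorem \ref{thm:main}. Let $V$ be a rule as in (a) or (b), and let $u$ depend only on $\theta$. By Axiom \ref{ax:ign}, we may make any $P\in\PP$ the true prior without changing $V_s(u)$. By \eqref{eq:rep}, shrinking $\PP$ to $\{P\}$ then weakly raises the value, to $P(u)$. In particular,
\begin{equation}\label{eq:upper}
V_{s^\circ}(u_{x,y})\le y\qquad\text{for all }x\ge y.
\end{equation}

(a) Theorem \ref{thm:triangle} gives $V_{s^\circ}(u_{x,y})\ge(1-\chi)x+\chi y$. With \eqref{eq:upper}, this forces $\chi=1$ and $V_{s^\circ}(u_{x,y})=y$. For $\chi=1$, \eqref{eq:rep2} shows that $V_s(u)$ depends only on the pair $(x,y)=(v_s(u),\lv_s(u))$. The act $u_{x,y}$ has the same pair in $s^\circ$. Hence $V_s(u)=y=\lv_s(u)$.

(b) By Lemma \ref{lem:active}(c) and the uniqueness of $\rho$, every active scheme uses only the one-block partition. So $V^\lambda$ is a convex combination of $w$ and $\lw$. By \eqref{eq:rep}, $V_s(u)$ depends only on $(x,y)=(w_s(u),\lw_s(u))$, and by Lemma \ref{lem:active}(a), it is at least $y$. By \eqref{eq:upper}, $V_s(u)=V_{s^\circ}(u_{x,y})\le y$.

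(c) Let $V$ be a rule as in (c), and let $u$ be any act. Making $P\in\PP$ the true prior and shrinking $\PP$ to $\{P\}$ gives $V_s(u)\le(\bar\sigma(P)\otimes P)(u)$. Now minimize over $P$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trade}]
Let $S(\theta)$ be the true probability that the opponent has a type below $\theta$ and offers to trade, and let $q=S(1)$. For type $\theta$, refusing to trade has value $\theta$ under $w$ and $v$, and value $F_l(\theta)$ under $\lv$. Offering to trade has value $\theta+q-2S(\theta)$ under $w$, and $q+(1-2q)\theta$ under $v$. Under $\lv$, it has value $q+(1-2q)F(\theta)$, with $F=F_l$ if $q\le\frac12$ and $F=F_h$ otherwise. The gain from offering is thus the continuous function
\begin{align*}
\Gamma(\theta)={}&(1-\chi)\bigl(q-2S(\theta)\bigr)+(\chi-\alpha)\,q\,(1-2\theta)\\
&+\alpha\Bigl[q\bigl(1-2F_l(\theta)\bigr)-(2q-1)^+\bigl(F_h(\theta)-F_l(\theta)\bigr)\Bigr],
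\end{align*}
with $\Gamma(0)=q$ and $\Gamma(1)=-q$.

Consider a non-trivial equilibrium. Since $\Gamma(0)=q$, low types offer to trade against any opponent with $q>0$. So both players offer with positive probability. Let $c_k>0$ be the essential supremum of the types at which player $k$ offers with positive probability, and say $c_1\ge c_2$. For player 1, $S(c_1)=q$, and $\Gamma(c_1)\ge0$ by continuity. Therefore
\[
0\le\Gamma(c_1)/q\le2\chi-1-2\bigl[(\chi-\alpha)c_1+\alpha F_l(c_1)\bigr].
\]
The bracket is nonnegative, and it is positive if $\chi>0$. Hence $\chi>\frac12$.

Now let $\chi>\frac12$ and $q>0$. For $q>\frac12$, the square bracket in $\Gamma$ equals $q-F_l(\theta)-(2q-1)F_h(\theta)$. So this bracket is strictly decreasing for every $q>0$, and so is $\Gamma$. Best responses are therefore cut-off strategies with a cut-off in $(0,1)$. In a symmetric profile with cut-off $c$, we have $q=S(c)=c$, and $\Gamma(c)=0$ is equivalent to \eqref{eq:cutoff}.

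The function $\Phi$ is an average of $F_l$ and $F_h$ whose weight on $F_h$ is continuous and nondecreasing. It thus increases strictly and continuously from $0$ to $1$. The left side of \eqref{eq:cutoff} then increases strictly from $0$ to $\chi$, so there is exactly one solution. At $c_0=1-\frac1{2\chi}\le\frac12$, we have $\Phi(c_0)=F_l(c_0)\le c_0$, so the left side is at most $\chi c_0=\chi-\frac12$. This gives $c\ge c_0$. Finally, $c>\frac12$ if and only if $\frac12(\chi-\alpha)+\alpha F_l(\frac12)<\chi-\frac12$, which is the stated condition.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Brandl and Brandt(2024)]{BB} Brandl, F. and Brandt, F. (2024). An axiomatic characterization of Nash equilibrium. \emph{Theoretical Economics} 19(4), 1473--1504.

\bibitem[Cerreia-Vioglio et al.(2011)]{CMMM} Cerreia-Vioglio, S., Maccheroni, F., Marinacci, M., and Montrucchio, L. (2011). Uncertainty averse preferences. \emph{Journal of Economic Theory} 146(4), 1275--1330.

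\bibitem[Chambers et al.(2023)]{CMR} Chambers, C. P., Masatlioglu, Y., and Raymond, C. (2023). Coherent distorted beliefs. arXiv:2310.09879.

\bibitem[Cohen and Li(2022)]{CLseq} Cohen, S. and Li, S. (2022). Sequential cursed equilibrium. arXiv:2212.06025.

\bibitem[Cohen and Li(2026)]{CLrat} Cohen, S. and Li, S. (2026). Cursed rationalizability. arXiv:2609.28392.

\bibitem[Decerf and Riedel(2020)]{DR} Decerf, B. and Riedel, F. (2020). Purification and disambiguation of Ellsberg equilibria. \emph{Economic Theory} 69, 595--636.

\bibitem[Ellis and Piccione(2017)]{EP} Ellis, A. and Piccione, M. (2017). Correlation misperception in choice. \emph{American Economic Review} 107(4), 1264--1292.

\bibitem[Ellsberg(1961)]{Ellsberg} Ellsberg, D. (1961). Risk, ambiguity, and the Savage axioms. \emph{Quarterly Journal of Economics} 75(4), 643--669.

\bibitem[Eyster and Rabin(2005)]{ER} Eyster, E. and Rabin, M. (2005). Cursed equilibrium. \emph{Econometrica} 73(5), 1623--1672.

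\bibitem[Gajdos et al.(2008)]{GHTV} Gajdos, T., Hayashi, T., Tallon, J.-M., and Vergnaud, J.-C. (2008). Attitude toward imprecise information. \emph{Journal of Economic Theory} 140(1), 27--65.

\bibitem[Gajdos et al.(2004)]{GTV} Gajdos, T., Tallon, J.-M., and Vergnaud, J.-C. (2004). Decision making with imprecise probabilistic information. \emph{Journal of Mathematical Economics} 40(6), 647--681.

\bibitem[Gilboa and Schmeidler(1989)]{GS} Gilboa, I. and Schmeidler, D. (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18(2), 141--153.

\bibitem[Jehiel and Koessler(2008)]{JK} Jehiel, P. and Koessler, F. (2008). Revisiting games of incomplete information with analogy-based expectations. \emph{Games and Economic Behavior} 62(2), 533--557.

\bibitem[Kagel and Levin(2002)]{KL} Kagel, J. H. and Levin, D. (2002). \emph{Common Value Auctions and the Winner's Curse}. Princeton University Press.

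\bibitem[McConway(1981)]{McConway} McConway, K. J. (1981). Marginalization and linear opinion pools. \emph{Journal of the American Statistical Association} 76(374), 410--414.

\bibitem[Miettinen(2009)]{Miettinen} Miettinen, T. (2009). The partially cursed and the analogy-based expectation equilibrium. \emph{Economics Letters} 105(2), 162--164.

\bibitem[Milnor(1954)]{Milnor} Milnor, J. (1954). Games against nature. In R. M. Thrall, C. H. Coombs, and R. L. Davis (eds.), \emph{Decision Processes}, 49--59. Wiley.

\bibitem[Preker(2025)]{Preker} Preker, J. (2025). Cursed equilibria and Knightian uncertainty in a trading game. arXiv:2506.10663.

\bibitem[Schmeidler(1989)]{Schmeidler} Schmeidler, D. (1989). Subjective probability and expected utility without additivity. \emph{Econometrica} 57(3), 571--587.

\bibitem[Spiegler(2016)]{Spiegler} Spiegler, R. (2016). Bayesian networks and boundedly rational expectations. \emph{Quarterly Journal of Economics} 131(3), 1243--1290.

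\end{thebibliography}

\end{document}
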